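\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hd}{\operatorname{hd}}

\title{Approximate Implication along Weak Edges:\\ A Square-Root Law for d-Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $d$-separation criterion derives conditional independencies (CIs) from the local statements that define a Bayesian network. When these statements hold only approximately, the known guarantee bounds the error of a derived CI by the sum of the local errors. It does not improve when the CI can fail only if many local statements fail together. We determine how errors multiply in this situation. If the local statements fail independently with probability $p\le 1/2$, then a CI that survives any $d-1$ failures has error $O(p^{\lceil d/2\rceil})$ in total variation, and the exponent is optimal. Conditional dependence is bounded by a sum over active trails, in which each noisy channel contributes the factor $2\sqrt{p(1-p)}$. This holds for every conditioning set and all finite domains, with no positivity assumption. The factor is optimal and gives a sharp threshold: if the channels form a graph of degree at most $\Delta$, conditional dependence decays exponentially with distance when $4p(1-p)(\Delta-1)^2<1$, and need not decay when $4p(1-p)(\Delta-1)^2>1$. We also show that the percolation bounds known for unconditional information have no conditional counterpart. As an application, in networks with sufficiently weak edges the posterior can be sampled in polynomial time for typical evidence, although this is NP-hard for worst-case evidence.
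\end{abstract}

\section{Introduction}

A conditional independence (CI) statement $(A;B|C)$ says that once $C$ is known, $B$ carries no information about $A$. A Bayesian network is specified by one such statement per variable, called its \emph{recursive basis}, and $d$-separation lists the consequences of these statements~\cite{GVP}. A learned or elicited network is usually sparse because weak dependencies were left out, so its basis is only approximately true. Kenig~\cite{Kenig21} asked what can then be guaranteed about the consequences. She proved that $I(A;B|C)$ is at most the sum of the errors of the basis whenever $C$ $d$-separates $A$ from $B$.

This bound is the same whether an omitted edge joins $A$ to $B$ directly, or every trail between them contains a hundred omitted edges. In a large network with a constant error per node it is vacuous. One expects errors to \emph{multiply} along a trail. For the information that a source sends to its descendants, this is a theorem~\cite{ES,PW17}. The purpose of $d$-separation, however, is to handle conditioning, and evidence can turn a weak edge into a strong one by making a rare event certain.

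In this paper we find the multiplicative rule that holds under arbitrary conditioning. Errors do multiply, but each enters through its square root.

\medskip\noindent\textbf{Results.}
Suppose that each antecedent fails with probability $p\le 1/2$: with probability $1-p$ a node looks only at its parents in the sparse graph, and otherwise it may also use its omitted, or \emph{weak}, edges. We prove that the error of any CI, in total variation, is at most
\[
\sum_F \Big(2\sqrt{p(1-p)}\Big)^{|F|},
\]
where $F$ ranges over the minimal sets of antecedents whose failure can break the CI. The proof uses exact implication as a black box. With $d$-separation as the box, it gives a sum over active trails that does not depend on the size of the network or of the domains.

The bound is sharp in its exponent and in its constant. When the weak edges are noisy channels forming a graph of degree $\Delta$, the threshold for decay of conditional dependence is exactly $4p(1-p)(\Delta-1)^2=1$. It is of order $\Delta^{-2}$, whereas the threshold without conditioning is $p=1/(\Delta-1)$. At $p=1/2$, a directed chain of erasure channels of any length can carry almost a full bit of conditional information between its ends, after conditioning on variables that open no new trail.

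We prove two further results. The square-root law persists, with a larger constant, if the antecedents are only assumed to hold up to a small total variation distance. And below a threshold of the same order, posterior sampling takes polynomial time for evidence drawn from the network, regardless of treewidth.

\medskip\noindent\textbf{Related Work.}
Kenig and Suciu~\cite{KS} introduced the problem of relaxing exact implications to linear inequalities, and showed that this is not always possible. Kenig~\cite{Kenig21,Kenig23} proved the additive bound for recursive bases. Finkelstein et al.~\cite{FZWSS} bound conditional information by the entropy of a bottleneck. None of these bounds decays along a trail.

Evans and Schulman~\cite{ES} bound the information transmitted from a source by a sum over directed paths of products of contraction coefficients. Polyanskiy and Wu~\cite{PW17} strengthen the sum to a percolation probability, and Makur and Singh~\cite{MS} give a version for Doeblin coefficients. With conditioning, percolation bounds are known when the hidden variables are independent and the noisy nodes are observed leaves~\cite{AB,PW20}. We show that they do not extend to general networks. Dobrushin's condition~\cite{Dob} gives decay for every value of the evidence, but it is a condition on the posterior, and weak edges do not imply it. Zhang and Gopalakrishnan~\cite{ZG} prove decay of conditional information for Gibbs distributions observed through weak noise.

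Several of our tools have precedents. Comparing two independent samples is the idea of disagreement percolation~\cite{vdB}. The factor $2\sqrt{p(1-p)}$ is the Bhattacharyya parameter of a binary symmetric channel, and its sums over paths occur in the analysis of cycle codes and topological codes~\cite{DZ,DKLP}. Our lower bounds reduce to such a decoding problem. The reduction uses a device similar to keyless key exchange~\cite{AS}, together with the relaying of biased secret bits by parities, studied in~\cite{LG}. On trees we then follow the stability argument of Richardson, Shokrollahi and Urbanke~\cite{RSU}.

Approximate inference with evidence is NP-hard~\cite{DL}. Moitra~\cite{Moitra} gave a polynomial algorithm for typical evidence in a class of two-layer networks. Our algorithm combines the square-root law with canonical paths~\cite{JS}, and with annealing under weak Poincar\'e inequalities, as in~\cite{HMRW}.

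\medskip\noindent\textbf{Organization.}
Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:problem} defines the problem, and Section~\ref{sec:results} states the results. Section~\ref{sec:lemmas} collects the properties of exact implication that we need. Section~\ref{sec:faulty} proves the square-root law and its tightness, Section~\ref{sec:tv} treats total variation errors, and Section~\ref{sec:inference} gives the algorithm. Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $X=(X_v)_{v\in V}$, with $V=\{1,\dots,n\}$, be random variables with finite domains and joint distribution $P$. We identify a set of nodes with its tuple of variables, and write $\mathcal D_A$ for the domain of $A$. Logarithms are to base two, $H_2$ is the binary entropy, and $\TV$ is total variation distance. Terms that are conditioned on an event of probability zero are omitted.

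\subsection{Conditional Independence}

Let $\tau=(A;B|C)$, where $A,B,C$ are disjoint. We measure its error by $h(\tau)=I(A;B|C)$ and by
\[
\beta(\tau)=\frac12\sum_{a,b,c}\big|P(a,b,c)-P(a|c)P(b,c)\big| .
\]
Both are averages over the evidence $c$, and both vanish exactly when $\tau$ holds. They satisfy
\begin{equation}\label{eq:fano}
2\beta(\tau)^2\le h(\tau)\le \beta(\tau)\log|\mathcal D_A|+H_2(\beta(\tau)).
\end{equation}
The first inequality is Pinsker's. For the second, given $(b,c)$, couple $A$ optimally with $\tilde A\sim P(\cdot|c)$. Then $\Pr[A\ne\tilde A]=\beta(\tau)$ and $h(\tau)=H(\tilde A|BC)-H(A|BC)\le H(\tilde A|A)$, and Fano's inequality applies. Thus every bound on $\beta$ gives a bound on $h$.

If $A=\{v_1,\dots,v_m\}$, then
\begin{equation}\label{eq:chain}
\beta(A;B|C)\le\sum_{i=1}^m\beta(v_i;B|Cv_1\dots v_{i-1}).
\end{equation}
To see this, factor $P(a|b,c)$ by the chain rule, and drop $b$ from the factors one at a time, starting with the last.

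For signed measures $Q,Q'$ on the domain of $X$, define the bilinear map
\[
\Lambda(Q,Q')(a,b,c)=Q(a,b,c)\,Q'(c)-Q(a,c)\,Q'(b,c).
\]
A distribution $Q$ satisfies $\tau$ if and only if $\Lambda(Q,Q)=0$. With $|Q|(c)=\sum_{x:x_C=c}|Q(x)|$, we have
\begin{equation}\label{eq:lambda}
\frac12\sum_{a,b}|\Lambda(Q,Q')(a,b,c)|\le |Q|(c)\,|Q'|(c),
\end{equation}
and
\begin{equation}\label{eq:D}
\beta(\tau)=\sum_c\frac{D(c)}{P(c)},\qquad\text{where } D(c)=\frac12\sum_{a,b}|\Lambda(P,P)(a,b,c)|.
\end{equation}

\subsection{Bayesian Networks}

All DAGs are on $V$, and their edges go from smaller to larger nodes. A \emph{table} for $v$ is a conditional distribution $K_v(x_v|x_{<v})$. A distribution \emph{factorizes} over a DAG if it is a product of tables, each depending on $x_{<v}$ only through the parents of $v$.

A \emph{trail} is a path in which edge directions are ignored. An inner node is a \emph{collider} if both of its edges on the trail point into it. A trail is \emph{active} given $C$ if every collider is in $C$ or has a descendant in $C$, and no other node of the trail is in $C$. We use the soundness of $d$-separation~\cite{GVP}: if no trail from $A$ to $B$ is active given $C$, then $(A;B|C)$ holds in every distribution that factorizes over the DAG.

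\section{The Relaxation Problem for Weak Edges}\label{sec:problem}

Fix DAGs $G\subseteq H$. The edges of $G$ are \emph{strong}, and the other edges of $H$ are \emph{weak}. The distribution $P=\prod_vK_v$ factorizes over $H$. The antecedents are the statements of the recursive basis of $G$, so the antecedent at $v$ says that $K_v$ ignores the weak parents of $v$. For $F\subseteq V$, let $G_F$ be $G$ together with all weak edges that point into $F$.

Bounds on the mutual information of the antecedents cannot give decay along a trail. If $H$ is a chain, $G$ has no edges, and $X_1=\dots=X_n$ has entropy $\varepsilon$, then every antecedent has error at most $\varepsilon$, and $I(X_1;X_n)=\varepsilon$. We therefore ask that each antecedent nearly hold for every value of the parents.

\begin{definition}\label{def:fault}
A \emph{fault decomposition} of $P$ writes each table as
\[
K_v=(1-p_v)K_v^0+p_vK_v^1,
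\]
where $p_v\in[0,1]$, the table $K_v^0$ depends only on the strong parents, and the table $K^1_v$ may depend on all parents in $H$. We call $p_v$ the \emph{fault probability}.
\end{definition}

Let $P_S$ be the network that uses $K^1_v$ for $v\in S$ and $K^0_v$ elsewhere. Put $\pi(S)=\prod_{v\in S}p_v\prod_{v\notin S}(1-p_v)$. Then $P=\sum_S\pi(S)P_S$, and we define the random set $\omega$ of \emph{faults} by $\Pr[X=x,\omega=S]=\pi(S)P_S(x)$. Given $X=x$, the events $v\in\omega$ are independent, with probabilities
\[
r_v(x)=\frac{p_vK^1_v(x_v|x_{<v})}{K_v(x_v|x_{<v})}.
\]
The \emph{strength} $s_v$ and the \emph{weight} $w_v$ of a node are
\[
s_v=\max_{x_{<v}}\sum_{x_v}K_v(x_v|x_{<v})\,r_v(x)^2,
\qquad
w_v=\begin{cases}2\sqrt{s_v(1-s_v)}&\text{if }s_v\le 1/2,\\ 1&\text{otherwise.}\end{cases}
\]
Since $r_v^2\le r_v$, we have $s_v\le p_v$. Hence $p_v\le p\le 1/2$ implies $w_v\le2\sqrt{p(1-p)}$.

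These numbers can be read from the tables. If $v$ has no strong parents, one may take $(1-p_v)K_v^0(y)=\min_xK_v(y|x)$. For binary $X_v$, the number $p_v$ is then the largest total variation distance between two rows. If the table has $q$ rows and Kullback--Leibler contraction coefficient $\eta^{\rm KL}_v$, the same choice gives
\[
s_v\le\max_x\sum_{x'\ne x}\sum_y\frac{2\,(K_v(y|x)-K_v(y|x'))^2}{K_v(y|x)+K_v(y|x')}\le4(q-1)\eta^{\rm KL}_v .
\]
Indeed, the sum over $y$ is four times the squared maximal correlation for an input uniform on $\{x,x'\}$, and that squared correlation is at most $\eta_v^{\rm KL}$~\cite{PW17}. So any channel with binary input has weight at most $4\sqrt{\eta_v^{\rm KL}}$.

\begin{definition}
A set $F\subseteq V$ is \emph{safe} for $\tau$ if $\tau$ holds in every network that uses $K_v^0$ for $v\notin F$, and any convex combination of $K_v^0$ and $K_v^1$ for each $v\in F$. A \emph{cover} of $\tau$ is a family of sets such that every unsafe set contains one of them.
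\end{definition}

Safety says that $\tau$ is still implied exactly after the antecedents in $F$ are dropped. In particular, $F$ is safe if $C$ $d$-separates $A$ from $B$ in $G_F$.

\begin{definition}
Delete from $G$ all edges that leave nodes of $C$. The connected components of what remains are the \emph{cells}. The \emph{link graph} $\Gamma$ is the multigraph on the cells that has one edge for each weak edge $u\to v$ with $u\notin C$ and with ends in different cells. The node $v$ is the \emph{head} of that edge. We write $\Gamma_F$ for the subgraph formed by the edges with head in $F$. The \emph{distance} $d$ of $\tau$ is the least $|F|$ such that $\Gamma_F$ has a path from a cell meeting $A$ to a cell meeting $B$.
\end{definition}

Paths in $\Gamma$ ignore directions. Throughout, $\Delta\ge1$ is an upper bound on the degrees of $\Gamma$, and $k\ge1$ is an upper bound on the number of weak parents of a node. If $k=1$ we speak of a \emph{wire network}, and $d$ is then the usual distance in $\Gamma$. An edge that passes through a noisy channel becomes a wire when we subdivide it by a node holding the channel's output.

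\begin{example}\label{ex:or}
Let $U_0,\dots,U_m$ be independent fair bits. Let $C_i$ be the noisy-OR of $U_{i-1}$ and $U_i$, where each input is transmitted with probability $p$. Then $\tau=(U_0;U_m|C_1\dots C_m)$ has distance $d=2m$, and all $d$ wires transmit with probability $p^d$. The error is much larger than that. For $c=(1,\dots,1)$, the matrix $P(u_0,u_m,c)$ is
\[
2^{-(m+1)}\begin{pmatrix}0&p\\ p&2p-p^2\end{pmatrix}^{m}.
\]
The number $D(c)$ is twice the absolute value of its determinant, and $P(c)\le(2p)^m$. By~\eqref{eq:D}, $\beta(\tau)\ge\frac12(p/8)^{d/2}$.
\end{example}

\section{Formal Statement of Results}\label{sec:results}

\subsection{Implication from Faulty Antecedents}

\begin{theorem}[Square-root law]\label{thm:main}
For every fault decomposition, every CI $\tau$ and every cover $\mathcal F$ of $\tau$,
\begin{equation}\label{eq:main}
\beta(\tau)\le\sum_{F\in\mathcal F}\ \prod_{v\in F}w_v .
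\end{equation}
If all $p_v\le p$, each member of $\mathcal F$ has at least $d$ nodes, and their union has $N$ nodes, then also
\begin{equation}\label{eq:order}
\beta(\tau)\le2\binom{N}{\lceil d/2\rceil}p^{\lceil d/2\rceil}.
\end{equation}
\end{theorem}

Any sound calculus for exact implication supplies covers. For example, if some $K^0_v$ are deterministic, one may use the criterion of~\cite{GVP} for recursive bases with functional dependencies. Ordinary $d$-separation gives the following, where $\hd(\gamma)$ is the set of heads of the weak edges of $\gamma$.

\begin{corollary}[Path rule]\label{cor:path}
We have
\[
\beta(A;B|C)\le\sum_\gamma\ \prod_{v\in\hd(\gamma)}w_v ,
\]
where $\gamma$ ranges over the trails of $H$ from $A$ to $B$ that are active given $C$. The same holds if $\gamma$ ranges over the paths of $\Gamma$ from a cell meeting $A$ to a cell meeting $B$.
\end{corollary}

A \emph{$p$-erasure network} is a wire network in which every node with a weak parent has no other parent, equals a fixed function of that parent with probability $p$, and equals an erasure symbol $\bot$ otherwise. These nodes have $p_v=s_v=p$, and all other nodes have $p_v=0$.

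\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $\Delta\ge3$, $0<p\le1/2$ and $\theta=2(\Delta-1)\sqrt{p(1-p)}$.
\begin{enumerate}
\item If $\theta<1$, then in every wire network with fault probabilities at most $p$, every CI whose link graph has degree at most $\Delta$ satisfies $\beta(\tau)\le2|A|\,\theta^d/(1-\theta)$.
\item If $\theta>1$, then there is a constant $\beta_0>0$ and there are $p$-erasure networks, with CIs of arbitrarily large distance and link degree at most $\Delta$, in which $A$ is a single bit and $\beta(\tau)\ge\beta_0$.
\end{enumerate}
\end{theorem}

By~\eqref{eq:fano}, the same threshold governs $I(A;B|C)$ when $|\mathcal D_A|$ is bounded.

\begin{theorem}[Tightness]\label{thm:tight}
Let $0<p\le1/2$.
\begin{enumerate}
\item Fix an acyclic directed multigraph $\Gamma$ and two vertices at finite undirected distance $d\ge1$. Consider all $p$-erasure networks and CIs with link graph $\Gamma$, with $A$ and $B$ in these two cells. The supremum of $\beta(\tau)$ is $\Theta(p^{\lceil d/2\rceil})$, with constants depending only on $\Gamma$.
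\item If $\Gamma$ is a directed path of even length $d$ between the two vertices, the supremum lies between $w^d/(2d+2)$ and $w^d$, where $w=2\sqrt{p(1-p)}$.
\item There are $p'\le p$ and a sequence of $p'$-erasure networks, with bounded link degree and single bits $A,B$, such that $h(\tau)\to1$. Yet for every fixed $\rho<1$, if each weak edge is kept independently with probability $\rho$, the probability that an active trail joins $A$ to $B$ tends to $0$. For $p=1/2$, the link graphs can be directed paths.
\end{enumerate}
\end{theorem}

Part 3 rules out a percolation bound for conditional information, even if the retention probability is raised from $p$ to any constant below one.

\subsection{Implication from Total Variation Errors}

For large domains, all rows of a table can be close in total variation while every fault decomposition has $p_v=1$. The next theorem covers this case.

\begin{theorem}\label{thm:tv}
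Suppose that every node $v$ has a table $K^0_v$, depending only on its strong parents, with $\TV\big(K_v(\cdot|x),K^0_v(\cdot|x)\big)\le\eta$ for all $x$. Then every CI of finite distance $d$ satisfies
\[
\beta(\tau)\le|A|\,\big(8k\Delta\sqrt\eta\big)^d .
\]
\end{theorem}

A $p$-erasure network has $\eta=p$. So for $k=1$, the resulting condition $\eta<1/(64\Delta^2)$ for decay is optimal up to a constant factor. The theorem also applies when $G$ has no edges. In that case it says that any network of degree $\Delta$, in which the rows of each table are within $\eta<1/(64\Delta^4)$ of each other, has exponential decay of conditional dependence in the graph distance.

\subsection{Inference from Typical Evidence}

In the next theorem, cells and $\Delta$ refer to the link graph for the empty conditioning set.

\begin{theorem}\label{thm:inference}
Fix $k,\Delta,L,q$. Consider networks, given with a fault decomposition, whose domains have size at most $q$, whose cells have at most $L$ nodes, and in which all $w_v\le1/(2ek\Delta)$. There is a randomized algorithm that, given such a network, a set $C$, evidence $c$ and $\varepsilon\in(0,1)$, uses $(n/\varepsilon)^{O(1)}$ arithmetic operations and outputs a sample whose law $\hat P_c$ satisfies
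\[
\sum_cP(c)\,\TV\big(\hat P_c,\,P(\cdot|c)\big)\le\varepsilon .
\]
\end{theorem}

The average over $c$ cannot be replaced by a maximum unless $\mathrm{NP}=\mathrm{RP}$, by the usual reduction~\cite{DL}. Take a satisfiable 3-CNF formula with a bounded number of occurrences per variable. Let its variables be fair bits, and let $G$ have no edges. Let the node of each clause equal $1$ with a small constant probability $p$ if the clause is satisfied, and equal $0$ otherwise. The hypotheses hold, and the posterior given that all clause nodes equal $1$ is uniform on the satisfying assignments.

\section{Properties of Exact Implication}\label{sec:lemmas}

\subsection{Exact implication and pairs of samples}

Draw $c$ from $P$. Then draw $(X,\omega)$ and $(X',\omega')$ independently from the conditional law of $(X,\omega)$ given $X_C=c$. We call this the \emph{posterior pair}. Each of its two members has the unconditional law of $(X,\omega)$.

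The next lemma says that a CI can fail only when two explanations of the same evidence have enough faults \emph{between them} to break it.

\begin{lemma}\label{lem:cancel}
In the posterior pair, $\beta(\tau)\le\Pr[\omega\cup\omega'\text{ is unsafe for }\tau]$.
\end{lemma}

\begin{proof}
Let $F$ be safe. For $t\in[0,\infty)^F$, put $Q_t=\sum_{S\subseteq F}t^SP_S$, where $t^S=\prod_{v\in S}t_v$. This is a positive multiple of the network with tables $(K_v^0+t_vK_v^1)/(1+t_v)$ on $F$ and $K_v^0$ elsewhere. Hence
\[
0=\Lambda(Q_t,Q_t)=\sum_{S,S'\subseteq F}t^St^{S'}\Lambda(P_S,P_{S'})
\]
for all such $t$, and every coefficient of this polynomial vanishes. Two pairs $(S,S')$ give the same monomial exactly when they have the same union and the same intersection. So for every $J\subseteq F$,
\begin{equation}\label{eq:coef}
\sum_{S\cup S'=F,\ S\cap S'=J}\Lambda(P_S,P_{S'})=0 .
\end{equation}

Now expand $\Lambda(P,P)=\sum_{S,S'}\pi(S)\pi(S')\Lambda(P_S,P_{S'})$. The product $\pi(S)\pi(S')$ also depends only on the union and the intersection. By~\eqref{eq:coef}, the terms with a safe union cancel. Applying~\eqref{eq:lambda} and~\eqref{eq:D} to the remaining terms gives
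\[
\beta(\tau)\le\sum_{S\cup S'\text{ unsafe}}\ \sum_c\frac{\pi(S)P_S(c)\,\pi(S')P_{S'}(c)}{P(c)} .
\]
The inner sum is $\Pr[\omega=S,\ \omega'=S']$.
\end{proof}

\subsection{Exact implication in the link graph}

\begin{lemma}\label{lem:cells}
Let $\Gamma$ be the link graph for $C$, and let $A',B,C'$ be disjoint with $C'\supseteq C$. If $\Gamma_F$ has no path from a cell meeting $A'$ to a cell meeting $B$, then $(A';B|C')$ holds in every distribution that factorizes over $G_F$.
\end{lemma}

\begin{proof}
A trail of $G_F$ that is active given $C'$ meets $C$ only in colliders, so it uses no edge that leaves a node of $C$. Each of its edges therefore lies within a cell or is an edge of $\Gamma_F$. Thus no active trail joins $A'$ to $B$.
\end{proof}

Fix a cell $o$ and an integer $m\ge1$. The \emph{exploration tree} is a binary tree whose vertices are pairs $(T,Z)$ of disjoint sets of nodes. Its root is $(\emptyset,\emptyset)$. At $(T,Z)$, let $O$ be the component of $o$ in $\Gamma_T$.
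\begin{itemize}
\item If $|T|=m$, then $(T,Z)$ is a \emph{long} leaf.
\item Otherwise, if every edge of $\Gamma$ incident to $O$ has its head in $T\cup Z$, then $(T,Z)$ is a \emph{closed} leaf.
\item Otherwise, we \emph{query} the least node $v\notin T\cup Z$ that is the head of an edge incident to $O$. The children are $(T\cup\{v\},Z)$ and $(T,Z\cup\{v\})$.
\end{itemize}

\begin{lemma}\label{lem:explore}
There are at most $(ek\Delta)^m$ long leaves. At a closed leaf, $o$ has the same component in $\Gamma_{V\setminus Z}$ as in $\Gamma_T$, and this component has at most $km$ cells.
\end{lemma}

\begin{proof}
While $|T|<m$, the graph $\Gamma_T$ has at most $k(m-1)$ edges, so $O$ has at most $km$ cells. The statement about closed leaves now follows from their definition. The component $O$ only grows along a branch, so a branch makes at most $k\Delta m$ queries. A long leaf is determined by the positions of the $m$ queries that enlarged $T$. Hence there are at most $\binom{k\Delta m}{m}\le(ek\Delta)^m$ long leaves.
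\end{proof}

\section{Approximate Implication for Faulty Antecedents}\label{sec:faulty}

The two fault sets of the posterior pair can be strongly dependent. The following bound uses only the marginal laws of $X$ and $X'$.

\begin{lemma}\label{lem:pair}
For all $C$ and $F$, the posterior pair satisfies $\Pr[F\subseteq\omega\cup\omega']\le\prod_{v\in F}w_v$.
\end{lemma}

\begin{proof}
For $\lambda\ge1$ and $r\in[0,1]$, put $\varphi_\lambda(r)=\sqrt{\lambda r^2+(1-r^2)/\lambda}$. This is nondecreasing in $r$. We claim that
\begin{equation}\label{eq:phi}
r+r'-rr'\le\varphi_\lambda(r)\,\varphi_\lambda(r')\qquad\text{for all }r,r'\in[0,1].
\end{equation}
Write $r=\sin\alpha$ and $r'=\sin\alpha'$, with angles in $[0,\pi/2]$. By Cauchy--Schwarz,
\[
\varphi_\lambda(r)\varphi_\lambda(r')\ge\sin\alpha\cos\alpha'+\cos\alpha\sin\alpha'=\sin(\alpha+\alpha').
\]
If $\alpha+\alpha'\ge\pi/2$, decrease $\alpha'$ to $\pi/2-\alpha$. Monotonicity then shows that the product is at least $1$, which suffices. If $\alpha+\alpha'\le\pi/2$, then $\tan\frac\alpha2+\tan\frac{\alpha'}2\le\tan\frac{\alpha+\alpha'}2\le1$. Using $\cos\alpha=1-r\tan\frac\alpha2$, we get
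\[
\sin(\alpha+\alpha')=r+r'-rr'\Big(\tan\frac\alpha2+\tan\frac{\alpha'}2\Big)\ge r+r'-rr' .
\]
This proves~\eqref{eq:phi}.

Choose $\lambda_v\ge1$ for $v\in F$, and put $\Phi(x)=\prod_{v\in F}\varphi_{\lambda_v}(r_v(x))$. Given $(X,X')$, all fault indicators of both samples are independent. By~\eqref{eq:phi} and Cauchy--Schwarz,
\[
\Pr[F\subseteq\omega\cup\omega']
=\E\prod_{v\in F}\big(r_v(X)+r_v(X')-r_v(X)r_v(X')\big)
\le\E\,\Phi(X)\Phi(X')\le\E\,\Phi(X)^2 .
\]
The function $r_v$ depends only on $X_{\le v}$, and
\[
\E\big[\varphi_{\lambda_v}(r_v(X))^2\,\big|\,X_{<v}\big]\le\lambda_vs_v+(1-s_v)/\lambda_v .
\]
Summing out the nodes from last to first gives $\E\,\Phi(X)^2\le\prod_{v\in F}\big(\lambda_vs_v+(1-s_v)/\lambda_v\big)$. The infimum of each factor over $\lambda_v\ge1$ is $w_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cancel}, $\beta(\tau)$ is at most the probability that $\omega\cup\omega'$ contains a member of $\mathcal F$. A union bound and Lemma~\ref{lem:pair} give~\eqref{eq:main}. On the same event, one of $\omega,\omega'$ contains at least $\lceil d/2\rceil$ of the $N$ nodes. Each of them has law $\pi$, which gives~\eqref{eq:order}.
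\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:path} and Theorem~\ref{thm:threshold}(1)]
If $F$ is unsafe, then $G_F$ has an active trail $\gamma$ from $A$ to $B$. This trail is also active in $H$, and $\hd(\gamma)\subseteq F$. So the sets $\hd(\gamma)$ form a cover. By Lemma~\ref{lem:cells}, the same is true for the paths of $\Gamma$.

In a wire network, distinct edges have distinct heads. At most $\Delta(\Delta-1)^{\ell-1}\le2(\Delta-1)^\ell$ paths of length $\ell$ start at a given cell. Hence $\beta(\tau)\le2|A|\sum_{\ell\ge d}\theta^\ell$.
\end{proof}

\subsection*{Tightness of the Bounds}

The receiver of an erasure channel knows whether an erasure occurred. We show that conditioning can give this bit to the sender too, while the evidence itself says nothing about it.

Let $\Gamma$ be an acyclic directed multigraph with edge set $E$. Let $o$ be a vertex, and let $W$ be a set of other vertices. Let $(\omega_e)_{e\in E}$ be independent bits, each equal to $1$ with probability $p$. For each vertex $u$, let $f_u$ be a Boolean function of the bits on the edges at $u$, and assume that $\sum_uf_u\equiv0\pmod2$. Let $\epsilon$ be the least probability of error in guessing $f_o$ from $(f_u)_{u\notin W\cup\{o\}}$.

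\begin{lemma}\label{lem:simulate}
For every $\delta>0$ there is a $p$-erasure network and a CI $\tau=(A;B|C)$ with link graph $\Gamma$, such that $\beta(\tau)\ge\epsilon-\delta$ and $h(\tau)\ge2\epsilon-\delta$. Here $A$ is one bit in the cell $o$, and $B$ consists of one bit in each cell of $W$.
\end{lemma}

\begin{proof}
Let $M$ be a large integer. The network has four kinds of nodes.
\begin{itemize}
\item For each vertex $u$, the node $U_u$ holds a copy of $Y_e$ for each edge $e$ entering $u$, and a fresh uniform $N_e\in\{1,\dots,M\}$ for each edge $e$ leaving $u$.
\item For each edge $e=(u,u')$, the node $Y_e$ has the weak parent $U_u$. It equals $N_e$ if $\omega_e=1$, and $\bot$ otherwise. These are the only weak edges.
\item For each edge $e=(u,u')$, the node $T_e$ has the parent $U_{u'}$. It equals $Y_e$ if $Y_e\ne\bot$, and is a fresh uniform element of $\{1,\dots,M\}$ otherwise.
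\item For each vertex $u$, the node $R_u$ has as parents $U_u$ and the nodes $T_e$ with $e$ leaving $u$. It evaluates $f_u$, using $\mathbf 1[Y_e\ne\bot]$ in place of $\omega_e$ for entering edges, and $\mathbf 1[T_e=N_e]$ for leaving edges.
\end{itemize}
This network is acyclic. Put $A=R_o$ and $B=(R_u)_{u\in W}$, and let $C$ consist of all $T_e$ and the remaining $R_u$. The edges $T_e\to R_u$ leave nodes of $C$. So the cell of $u$ consists of $U_u$, $R_u$, and the nodes $Y_e,T_e$ with $e$ entering $u$, and the link graph is $\Gamma$.

For each value of $\omega$, the variables $T_e$ are independent and uniform. Hence they are jointly independent of $\omega$. Outside an event of probability at most $\zeta=|E|/M$, we have $\mathbf 1[T_e=N_e]=\omega_e$ for all $e$, and so $R_u=f_u$ for all $u$. It follows that every guess of $A$ from $C$ is wrong with probability at least $\epsilon-\zeta$. On the other hand, the event $A\equiv\sum_{u\ne o}R_u\pmod2$ has probability at least $1-\zeta$.

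Under $P(a|c)P(b,c)$, the sum $\sum_{u\ne o}R_u$ is a randomized guess of $A$ from $C$, so the same event has probability at most $1-\epsilon+\zeta$. Thus $\beta(\tau)\ge\epsilon-2\zeta$. Since $H_2(x)\ge2\min(x,1-x)$, Fano's inequality also gives
\[
h(\tau)=H(A|C)-H(A|BC)\ge2(\epsilon-\zeta)-H_2(\zeta)
\]
when $\zeta\le1/2$. Take $M$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The upper bounds in parts 1 and 2 are~\eqref{eq:order} and Corollary~\ref{cor:path}. For the lower bounds, let $o$ be one of the two vertices and let $W$ consist of the other. Fix a shortest path between them, and let $f_u$ be the parity of the bits on the edges of this path at $u$. The parities at the inner vertices determine the $d$ bits of the path up to complementing all of them, and complementing changes $f_o$. So $\epsilon$ equals
\begin{equation}\label{eq:ed}
e_d:=\frac12\sum_{i=0}^d\binom di\min\big\{p^i(1-p)^{d-i},\,p^{d-i}(1-p)^i\big\}
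\ge\frac12\binom d{\lceil d/2\rceil}p^{\lceil d/2\rceil}(1-p)^{\lfloor d/2\rfloor}.
\end{equation}
Lemma~\ref{lem:simulate} now gives part 1. For even $d$, the bound $\binom d{d/2}\ge2^d/(d+1)$ gives $e_d\ge w^d/(2d+2)$, which proves part 2.

For part 3, choose $m$ with $p':=1-2^{-1/m}\le p$; for $p=1/2$, take $m=1$. Let $\Gamma$ be a directed path of length $d$ in which each edge is replaced by a bundle of $m$ parallel edges. The ORs of the bits in the bundles are independent fair bits. Let $f_u$ be the parity of the ORs of the bundles at $u$. Then $\epsilon=1/2$, and Lemma~\ref{lem:simulate} gives $1-1/d\le h(\tau)\le1$. An active trail must use a weak edge from every bundle. The probability that every bundle keeps an edge is $(1-(1-\rho)^m)^d$, which tends to $0$.
\end{proof}

When $\Gamma$ is a directed path, the only active trail from $A$ to $B$ in this construction has no colliders. So the square root cannot be confined to trails with colliders.

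\begin{proof}[Proof of Theorem~\ref{thm:threshold}(2)]
Let $\Gamma$ be the tree of depth $d$ in which the root $o$ has one child and every other inner vertex has $\Delta-1$ children. Direct the edges away from $o$. Let $W$ be the set of vertices at depth $d$, and let $f_u$ be the parity of all bits at $u$. Thus $f_o$ is the bit on the top edge. Write $\epsilon_d$ for the corresponding error probability, so that $\epsilon_1=p$. By Lemma~\ref{lem:simulate}, it suffices to bound $\epsilon_d$ away from zero for infinitely many $d$. We follow~\cite{RSU}.

Let $\xi\in\mathbb F_2^E$ be independent of $\omega$, and uniform among the vectors with parity zero at each vertex outside $W\cup\{o\}$. Given $\omega$, the vector $\xi+\omega$ is uniform among the vectors with the same parities as $\omega$ at these vertices. So it reveals these parities and nothing else about $\omega$. Therefore $\epsilon_d$ is the least error in guessing the top bit of $\xi$ from $\xi+\omega$. The vector $\xi$ can be generated from the top down: its top bit is fair, and the bits on the children of an edge are uniform subject to summing to the bit on that edge.

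Since $\theta>1$, by~\eqref{eq:ed} there is an even $j\ge2$ such that $N=(\Delta-1)^j$ satisfies
\[
Ne_j\ge\frac{\theta^j}{2j+2}\ge1 .
\]
Put $\delta=\min\{2p,1/(2N)\}$. We show that $\epsilon_{d-j}\ge\delta/2$ implies $\epsilon_d\ge\delta/2$.

Number the levels of edges from $1$ at the top. The $N$ bits of $\xi$ on level $j+1$ are independent and fair, and they determine all bits above them. Given these $N$ bits, the observations in their subtrees are outputs of independent copies of one binary-input channel, whose least error under a fair input is $\epsilon_{d-j}$. The pointwise minimum of the two rows of this channel has mass $2\epsilon_{d-j}\ge\delta$. So the channel can be simulated from a channel that erases its input with probability $\delta$ and reveals it otherwise. Replacing the subtree observations by such erasure channels can only lower the error.

After the replacement, exactly one of the $N$ bits is erased with probability $N\delta(1-\delta)^{N-1}\ge N\delta/2$. In that case two equally likely values remain for the first $j$ levels of $\xi$. They differ precisely on the $j$ edges above the erased one, including the top edge. Each of these bits is observed with flip probability $p$, so the least error is $e_j$. Hence $\epsilon_d\ge Ne_j\delta/2\ge\delta/2$. By induction, this holds for all $d\equiv1\pmod j$.
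\end{proof}

\section{Approximate Implication for Total Variation Errors}\label{sec:tv}

We prove Theorem~\ref{thm:tv}. There is now no fault set, and we use a signed expansion in its place. We may assume $d\ge1$. By~\eqref{eq:chain}, it suffices to show that
\[
\beta(v_0;B|C')\le(8k\Delta\sqrt\eta)^d
\]
whenever $v_0\in A$ and $C\subseteq C'\subseteq C\cup(A\setminus\{v_0\})$. In this section $\Lambda$, $D$ and $c$ refer to this CI, while $\Gamma$ remains the link graph for $C$.

Let $P^Z$ be the network that uses $K_v^0$ on $Z$ and $K_v$ elsewhere. For disjoint $T,Z$, put
\[
\Psi(T,Z)=\sum_{T'\subseteq T}(-1)^{|T'|}\,\Lambda\big(P^{Z\cup T'},P^{Z\cup T'}\big).
\]
Then $\Psi(\emptyset,\emptyset)=\Lambda(P,P)$, and for $v\notin T\cup Z$,
\[
\Psi(T,Z)=\Psi(T\cup\{v\},Z)+\Psi(T,Z\cup\{v\}).
\]
So $\Lambda(P,P)$ is the sum of $\Psi$ over the leaves of the exploration tree with $m=d$, started at the cell of $v_0$.

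\paragraph{Closed leaves.}
Here $|T|<d$, so the component of the starting cell in $\Gamma_T$ does not meet $B$. By Lemma~\ref{lem:explore}, the same holds in $\Gamma_{V\setminus Z}$. Each $P^{Z\cup T'}$ factorizes over $G_{V\setminus Z}$, so Lemma~\ref{lem:cells} gives $\Psi(T,Z)=0$.

\paragraph{Long leaves.}
Regard $\Lambda(Q,Q')$ as a linear function of $Q\otimes Q'$. Then $\Psi(T,Z)$ is its value on a product over the nodes. The factor is $K_v^0\otimes K_v^0$ for $v\in Z$, and $K_v\otimes K_v$ for $v\notin T\cup Z$. For $v\in T$ it is
\[
K_v\otimes K_v-K_v^0\otimes K_v^0=(K_v-K_v^0)\otimes K_v+K_v^0\otimes(K_v-K_v^0).
\]
Expanding gives $\Psi(T,Z)=\sum_{S\subseteq T}\Lambda(Q_S,Q'_S)$. Here $Q_S$ is a product of the differences $K_v-K_v^0$ on $S$ and of ordinary tables elsewhere, and $Q'_S$ is such a product with the differences on $T\setminus S$. Summing out the nodes from last to first gives
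\[
\sum_c|Q_S|(c)\le(2\eta)^{|S|},\qquad\sum_c|Q'_S|(c)\le(2\eta)^{d-|S|}.
\]

\paragraph{Summing the terms.}
By~\eqref{eq:lambda}, $D(c)\le\sum|Q_S|(c)\,|Q_S'|(c)$, where the sum is over all long leaves and all $S\subseteq T$. These measures need not be dominated by $P$, so we avoid dividing by $P(c)$. By~\eqref{eq:lambda} again, $D(c)\le P(c)^2$, and hence $D(c)/P(c)\le\sqrt{D(c)}$. Subadditivity of the square root, Cauchy--Schwarz and Lemma~\ref{lem:explore} now give
\[
\beta(v_0;B|C')\le\sum_{(T,Z)\text{ long}}\ \sum_{S\subseteq T}\ \sum_c\sqrt{|Q_S|(c)\,|Q_S'|(c)}
\le(ek\Delta)^d\,2^d\,(2\eta)^{d/2}.
\]
Since $2\sqrt2\,e<8$, the theorem follows.\qed

\section{Approximate Inference for Typical Evidence}\label{sec:inference}

We prove Theorem~\ref{thm:inference}. Put $\delta=\varepsilon^2/(12q^2n^2)$ and $m=\lceil\log(n/\delta)\rceil$. A \emph{block} is a union of at most $km$ cells that are connected in $\Gamma$. Each block is traced by a walk of length at most $2km$. So the family $\mathcal B$ of blocks has at most $n(\Delta+1)^{2km}$ members, and can be listed in polynomial time.

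For evidence $c$ on any set of nodes, let $\mu_c$ be the posterior law of $z=(X,\omega)$. For $J\in\mathcal B$, let $\Pi_J$ be the operation that resamples the values and fault indicators in $J$ from $\mu_c$, given those outside $J$. It can be carried out by listing at most $(2q)^{Lkm}$ cases, which is polynomial in $n/\varepsilon$. Let
\[
\Pi=\frac1{|\mathcal B|}\sum_{J\in\mathcal B}\Pi_J,
\qquad
\mathcal E(f)=\langle f,(I-\Pi)f\rangle=\frac1{|\mathcal B|}\sum_{J\in\mathcal B}\|f-\Pi_Jf\|^2 ,
\]
with inner products in $L^2(\mu_c)$. Each $\Pi_J$ is an orthogonal projection. So $\Pi$ is a reversible Markov kernel with spectrum in $[0,1]$.

\begin{lemma}\label{lem:poincare}
There are numbers $\delta_c\ge0$ with $\sum_cP(c)\delta_c\le\delta$ such that every function $f$ with values in $[0,1]$ satisfies
\[
\Var_{\mu_c}(f)\le2n^2|\mathcal B|\,\mathcal E(f)+\delta_c .
\]
\end{lemma}

\begin{proof}
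Let $(z,z')$ be the posterior pair. Call the components of $\Gamma_{\omega\cup\omega'}$, viewed as sets of nodes, \emph{clusters}. Let $\delta_c$ be the probability, given $c$, that some cluster is not a block.

Follow the exploration tree from a cell, putting a queried node into $T$ exactly when it lies in $\omega\cup\omega'$. If this ends at a closed leaf, the cluster of that cell is a block. By Lemmas~\ref{lem:explore} and~\ref{lem:pair}, it ends at a long leaf with probability at most $(ek\Delta)^m(2ek\Delta)^{-m}=2^{-m}$. Hence $\sum_cP(c)\delta_c\le n2^{-m}\le\delta$.

Now fix $c$, and order the clusters by their least nodes. For $0\le j\le n$, exchange the coordinates of $z$ and $z'$ on the first $j$ clusters, or on all of them if there are fewer than $j$. This does not change $\omega\cup\omega'$, so it is an involution on pairs. In either sample, the factor of a node $v$ is $(1-p_v)K_v^0$ or $p_vK_v^1$, and it involves only nodes in the cluster of $v$. So the exchange preserves $\mu_c\otimes\mu_c$. Let $z^j$ be the first member of the resulting pair. Then each $z^j$ has law $\mu_c$, with $z^0=z$ and $z^n=z'$.

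Suppose all clusters are blocks. Then $z^{j-1}$ and $z^j$ agree outside some block $J$, and $\Pi_Jf$ takes the same value on both. Writing $g_J=f-\Pi_Jf$, we get
\[
(f(z)-f(z'))^2\le n\sum_{j=1}^n\big(f(z^{j-1})-f(z^j)\big)^2
\le2n\sum_{j=1}^n\sum_{J\in\mathcal B}\big(g_J(z^{j-1})^2+g_J(z^j)^2\big).
\]
The right side has expectation $4n^2|\mathcal B|\,\mathcal E(f)$. On the remaining event the left side is at most $1$. Since $\Var(f)=\frac12\E(f(z)-f(z'))^2$, the lemma follows.
\end{proof}

Let $f$ take values in $[0,1]$. As $x^{2t}(1-x)\le1/(2t)$ on $[0,1]$, we have $\mathcal E(\Pi^tf)\le1/(2t)$. In the stationary chain, the covariance of two values of $f$ taken $2t$ steps apart is $\Var(\Pi^tf)$. By Lemma~\ref{lem:poincare}, this is at most $\delta+\delta_c$ for all $t\ge t_0:=\lceil n^2|\mathcal B|/\delta\rceil$.

Start the chain from $\mu_c$, and record $\lceil1/\delta\rceil$ states at intervals of $2t_0$ steps. For every fixed event $S$, their empirical distribution $\hat\mu$ satisfies
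\begin{equation}\label{eq:emp}
\E\,|\hat\mu(S)-\mu_c(S)|\le\sigma_c:=\sqrt{2\delta+\delta_c}.
\end{equation}

The algorithm begins with an exact sample of $(X,\omega)$ from the prior, and adds the observations one at a time. Let $c$ be the evidence added so far, and let $Y$ be the event that the next observed node takes its given value. The algorithm runs the chain for $\mu_c$ from its current state, records states as above, and moves to a uniformly chosen recorded state in $Y$. If there is none, it reports failure. After the last observation it outputs $X$.

Suppose that a stage starts from an exact sample of $\mu_c$. For $S\subseteq Y$, let $\kappa=\hat\mu(S)/\hat\mu(Y)\in[0,1]$, with $\kappa=0$ on failure. The new state lies in $S$ with probability $\E\,\kappa$. Since $\hat\mu(S)=\kappa\hat\mu(Y)$,
\[
|\kappa\mu_c(Y)-\mu_c(S)|\le|\hat\mu(Y)-\mu_c(Y)|+|\hat\mu(S)-\mu_c(S)|.
\]
By~\eqref{eq:emp}, the law of the new state is within $2\sigma_c/\mu_c(Y)$ of $\mu_c(\cdot|Y)$ in total variation. The next observation has at most $q$ values, and $Y$ occurs with probability $\mu_c(Y)$. Averaging over this observation and then over $c$ bounds the error of the stage by $2q\sqrt{3\delta}$.

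For fixed evidence each stage is a Markov kernel, so the errors of the stages add. Their total is at most $2qn\sqrt{3\delta}=\varepsilon$, and the number of operations is polynomial in $n/\varepsilon$.\qed

\section{Conclusion and Discussion}\label{sec:conclusion}

We have shown that an exact implication that survives the loss of several antecedents relaxes to higher order. The relevant event is that two explanations of the same evidence together contain enough faults to break the consequent. This gives half of the order that one would expect without conditioning, an optimal weight for each noisy channel, and the exact threshold for decay of conditional dependence in wire networks.

Some questions remain open. The networks that attain the threshold use domains that grow with the network, and observed nodes that have children. Example~\ref{ex:or} shows that the exponent $1/2$ needs neither feature, but the threshold for a fixed domain size may be larger. We have not decided the critical case $\theta=1$, and for total variation errors we locate the threshold only up to a constant factor. Our matching lower bounds concern $k=1$, and we do not know the best dependence on the number of weak parents. Finally, Theorem~\ref{thm:inference} stops a constant factor short of the threshold. It would be interesting to know whether inference from typical evidence remains tractable all the way up to it.

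\begin{thebibliography}{99}

\bibitem{AB} E.~Abbe and E.~Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \emph{Annals of Applied Probability}, 30(3), 2020.

\bibitem{AS} B.~Alpern and F.~B. Schneider. Key exchange using `keyless cryptography'. \emph{Information Processing Letters}, 16(2), 1983.

\bibitem{vdB} J.~van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Communications in Mathematical Physics}, 152, 1993.

\bibitem{DL} P.~Dagum and M.~Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. \emph{Artificial Intelligence}, 60(1), 1993.

\bibitem{DZ} L.~Decreusefond and G.~Z\'emor. On the error-correcting capabilities of cycle codes of graphs. \emph{Combinatorics, Probability and Computing}, 6(1), 1997.

\bibitem{DKLP} E.~Dennis, A.~Kitaev, A.~Landahl, and J.~Preskill. Topological quantum memory. \emph{Journal of Mathematical Physics}, 43(9), 2002.

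\bibitem{Dob} R.~L. Dobrushin. The description of a random field by means of conditional probabilities and conditions of its regularity. \emph{Theory of Probability and its Applications}, 13(2), 1968.

\bibitem{ES} W.~S. Evans and L.~J. Schulman. Signal propagation and noisy circuits. \emph{IEEE Transactions on Information Theory}, 45(7), 1999.

\bibitem{FZWSS} N.~Finkelstein, B.~Zjawin, E.~Wolfe, I.~Shpitser, and R.~W. Spekkens. Entropic inequality constraints from $e$-separation relations in directed acyclic graphs with hidden variables. In \emph{UAI}, 2021. arXiv:2107.07087.

\bibitem{GVP} D.~Geiger, T.~Verma, and J.~Pearl. Identifying independence in Bayesian networks. \emph{Networks}, 20(5), 1990.

\bibitem{HMRW} B.~Huang, S.~Mohanty, A.~Rajaraman, and D.~X. Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. In \emph{STOC}, 2025.

\bibitem{JS} M.~Jerrum and A.~Sinclair. Approximating the permanent. \emph{SIAM Journal on Computing}, 18(6), 1989.

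\bibitem{Kenig21} B.~Kenig. Approximate implication with d-separation. In \emph{UAI}, 2021. arXiv:2105.14463.

\bibitem{Kenig23} B.~Kenig. Approximate implication for probabilistic graphical models. arXiv:2310.13942, 2023.

\bibitem{KS} B.~Kenig and D.~Suciu. Integrity constraints revisited: From exact to approximate implication. In \emph{ICDT}, 2020. arXiv:1812.09987.

\bibitem{LG} A.~Leverrier and R.~Garc\'ia-Patr\'on. Percolation of secret correlations in a network. \emph{Physical Review A}, 84, 2011.

\bibitem{MS} A.~Makur and J.~Singh. Doeblin coefficients and related measures. \emph{IEEE Transactions on Information Theory}, 70(7), 2024.

\bibitem{Moitra} A.~Moitra. Approximate counting, the Lov\'asz local lemma, and inference in graphical models. \emph{Journal of the ACM}, 66(2), 2019.

\bibitem{PW17} Y.~Polyanskiy and Y.~Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}. Springer, 2017.

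\bibitem{PW20} Y.~Polyanskiy and Y.~Wu. Application of the information-percolation method to reconstruction problems on graphs. \emph{Mathematical Statistics and Learning}, 2(1), 2020.

\bibitem{RSU} T.~J. Richardson, M.~A. Shokrollahi, and R.~L. Urbanke. Design of capacity-approaching irregular low-density parity-check codes. \emph{IEEE Transactions on Information Theory}, 47(2), 2001.

\bibitem{ZG} Y.~F. Zhang and S.~Gopalakrishnan. Stability of mixed-state phases under weak decoherence. arXiv preprint, 2025.

\end{thebibliography}
\end{document}
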